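# Computing the Repeated Median Line Estimator in $O(n\sqrt{\log\log n})$ Expected Time for $O(\log n)$-Bit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegel's repeated median is a line estimator with a 50% breakdown point. Mount and Netanyahu (1991) computed it in $O(n\log^2 n)$ time with high probability, and Matoušek, Mount, and Netanyahu (1998) lowered the expected time to $O(n\log n)$. We give faster exact algorithms for data of bounded precision on the word RAM: (1) for integer or rational coordinates of $O(\log n)$ bits, a randomized algorithm taking $O(n\sqrt{\log\log n})$ time and $O(n)$ space, and (2) for arbitrary one-word integer coordinates, a randomized algorithm taking $n\,2^{O(\sqrt{\log\log n})}$ time. Both time bounds hold in expectation and with high probability, without distributional or general position assumptions. They are smaller than the $O(n\sqrt{\log n})$ bound of Chan and Pătraşcu for a single inversion count. The main ingredient is a structural property of permutations, which lets us compare every element's number of inversions with a common threshold without having to compute all of these numbers.

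## 1. Introduction

A line fitted to measured data should not be at the mercy of a few wrong measurements. Let $p_i=(x_i,y_i)$ be $n$ distinct points in the plane. Let $\sigma_{ij}$ be the slope of the line through $p_i$ and $p_j$, with $\sigma_{ij}=+\infty$ when $x_i=x_j$. The *repeated median* (RM) line $y=\hat\theta_1x+\hat\theta_2$ of Siegel (1982) is given by

$$\hat\theta_1=\operatorname*{med}_i\ \operatorname*{med}_{j\ne i}\ \sigma_{ij},\qquad \hat\theta_2=\operatorname*{med}_i\,(y_i-\hat\theta_1x_i).$$

Its breakdown point, the fraction of the data that must be corrupted to move the estimate arbitrarily far, is 50%. As in Mount and Netanyahu (1991), the median of an even number of values is the low or the high median. Given a finite slope, linear-time selection (Blum *et al.* 1973) yields the intercept, so we consider only the slope.

The following earlier results are the closest to ours.

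- The median of all the slopes, the Theil–Sen estimator, can be found in $O(n\log n)$ time (Cole *et al.* 1989; Matoušek 1991; Dillencourt, Mount, and Netanyahu 1992). These algorithms test a trial slope by counting the inversions of a permutation.
- For the RM estimator, Stein and Werman (1992) gave a deterministic $O(n\log^2n)$ algorithm. Mount and Netanyahu (1991) obtained that bound with practical randomized algorithms. Matoušek, Mount, and Netanyahu (1998) achieved $O(n\log n)$ expected time, the best published bound of which we are aware. Here a trial slope is tested by counting the inversions of each element separately.
- On the word RAM, Chan and Pătraşcu (2010a) count inversions, and answer $n$ offline dominance counting queries, in $O(n\sqrt{\log n})$ time. Using their algorithm would bring the cost of one test down to $O(n\sqrt{\log n})$.

We work on a word RAM with words of at least $\log n$ bits. Arithmetic, shifts, bitwise operations, and drawing a uniform random index take constant time. Space is measured in words, and logarithms are binary. A rational number is *short* if its numerator and denominator have $O(\log n)$ bits. Our results are as follows.

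- Given any permutation of $n$ elements and an integer $k$, the elements that take part in at least $k$ inversions can be found deterministically in $O(n\sqrt{\log\log n})$ time (Theorem 3.5).
- For short coordinates, the RM estimator can be computed in $O(n\sqrt{\log\log n})$ time and $O(n)$ space (Theorem 4.4).
- For integer coordinates that fit in a word, of whatever length, it can be computed in $n\,2^{O(\sqrt{\log\log n})}$ time (Theorem 5.1). This is $o(n\log^\varepsilon n)$ for every $\varepsilon>0$.

The last two algorithms are randomized and always return the exact answer. Their time bounds hold in expectation and with probability $1-\exp(-n^{\Omega(1)})$. Collinear points and repeated abscissae are allowed.

Medians play no special role. Fix ranks $1\le k\le n-1$ and $1\le\kappa\le n$, and let $\theta_i$ be the $k$-th smallest of the slopes $\sigma_{ij}$, $j\ne i$. We compute the $\kappa$-th smallest of the $\theta_i$. For $k=n-1$ and $\kappa=n$, the answer is infinite exactly when two abscissae coincide. The general problem therefore needs $\Omega(n\log n)$ steps in the algebraic computation tree model (Ben-Or 1983), which is why we assume bounded precision.

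Section 2 outlines the method and reviews two tools. Section 3, the heart of the paper, solves the threshold problem for permutations. Section 4 gives the search for the slope. Section 5 treats longer coordinates, and Section 6 discusses higher dimensions and open questions.

## 2. General Approach and Basic Tools

We keep a set of candidate indices, one of whose values $\theta_i$ is the answer. A stage evaluates $\theta_i$ on a small random sample of candidates, picks two trial slopes from the sample, and compares every $\theta_i$ with them. With high probability a constant number of stages suffices. This scheme goes back to the selection algorithm of Floyd and Rivest (1975). Evaluating a sample exactly by range searching is the approach of Matoušek, Mount, and Netanyahu (1998). Our contribution is to make a stage faster.

Throughout, $n$ exceeds a suitable constant; smaller inputs are handled by brute force. Until Section 5, all coordinates are short.

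Any $O(n)$ short numbers can be sorted in $O(n)$ time. Indeed, if their denominators are at most $U$, the map $z\mapsto\lfloor U^2z\rfloor$ is strictly increasing on them, and radix sort applies to the images. Pairs of short numbers can be sorted lexicographically in the same way.

### 2.1. From Slopes to Inversions

For a permutation $\pi$ of $\{0,\dots,n-1\}$, let

$$\operatorname{inv}(i)=\#\{j<i:\pi(j)>\pi(i)\}+\#\{j>i:\pi(j)<\pi(i)\}.$$

The *threshold problem* is to decide, for every $i$, whether $\operatorname{inv}(i)\ge k$. The following reduction is the one used by Mount and Netanyahu (1991).

**Lemma 2.1:** Let $t$ be short or $+\infty$. All the values $\theta_i$ can be classified as less than, equal to, or greater than $t$ in $O(n)$ time plus the time for two threshold problems.

**Proof:** Number the points from $0$ in lexicographic order of $(x_i,y_i)$. For finite $t$, let $\pi(i)$ be the lexicographic rank of $(y_i-tx_i,\,x_i)$. A pair $i,j$ is inverted exactly when $\sigma_{ij}<t$; in particular, a pair with $x_i=x_j$ is never inverted. Hence $\theta_i<t$ if and only if $\operatorname{inv}(i)\ge k$. Ranking by $(y_i-tx_i,\,-x_i)$ tests $\theta_i\le t$ in the same way.

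For $t=+\infty$, note that $\theta_i$ is finite exactly when at least $k$ points have an abscissa different from $x_i$. ■

### 2.2. Counting over a Small Alphabet

The *prefix rank* of a term $z_i$ of a sequence is $\#\{j<i:z_j<z_i\}$. Put $\lambda=\lfloor\sqrt{\log n}/4\rfloor$. The next lemma is the word-packing technique of Chan and Pătraşcu (2010a). We include a proof because we need it for sequences much shorter than $n$.

**Lemma 2.2:** After $O(n)$ preprocessing, done once, the prefix ranks of any sequence of $N$ integers in $[0,2^\beta)$, where $\beta\ge\lambda$ and $N+2^\beta=O(n)$, can be computed in $O((N+2^\beta)\beta/\lambda)$ time and $O(n)$ space.

**Proof:** First suppose $\beta=\lambda$. Cut the sequence into chunks of length $2^\lambda$, the last possibly shorter. A running histogram and its prefix sums give the contribution of all earlier chunks in $O(2^\lambda)$ time per chunk.

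Within a chunk, represent each term by a $3\lambda$-bit record holding its value, its position, and a counter. Pack $\lambda$ records per word. Process the bits of the values from the most significant down, keeping the records grouped by the bits already processed and in their original order within each group. A record whose current bit is 1 adds to its counter the number of earlier records in its group whose current bit is 0. Each group is then split on that bit. Every earlier, smaller term is counted once, at the first bit where the two values differ.

One table lookup updates and splits a packed word. The table is indexed by the word, its number of records, the bit position, and the number of zeros seen so far in the group. It has $2^{3\lambda^2+O(\lambda)}=O(n^{1/4})$ entries and can be built in $O(n)$ time. Round $r=0,\dots,\lambda-1$ has at most $2^r$ groups and costs $O(2^\lambda/\lambda+2^r)$. Thus a chunk costs $O(2^\lambda)$, and the sequence costs $O(N+2^\lambda)$.

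For general $\beta$, cut the values into $\lceil\beta/\lambda\rceil$ digits of $\lambda$ bits, the leading digit possibly shorter. For each digit position, group the terms stably by their more significant digits, and apply the first case to the current digit within each group. There are at most $2^{\beta-\lambda}$ groups, so one position costs $O(N+2^\beta)$. The prefix rank of a term is the sum of its results over all positions. ■

## 3. A Deterministic Threshold Algorithm

Appending fixed points to $\pi$ creates no inversions, so in this section we assume $n=2^\ell$.

### 3.1. Active and Light Cells

Draw $\pi$ as the $n$ *dots* $(i,\pi(i))$, and let $\mu(R)$ be the number of dots in a region $R$. For integers $0\le a,b\le n$, define

$$D(a,b)=\mu([0,a)\times[0,b)),\qquad f(a,b)=a+b-2D(a,b).$$

The two terms of $\operatorname{inv}(i)$ equal $i-D(i,\pi(i))$ and $\pi(i)-D(i,\pi(i))$. Hence $\operatorname{inv}(i)=f(i,\pi(i))$. A unit step in either argument changes $f$ by $\pm1$. For $a\le a'$ and $b\le b'$ we also have the standard Monge identity

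$$\big(f(a',b)-f(a,b)\big)-\big(f(a',b')-f(a,b')\big)=2\mu([a,a')\times[b,b')).\tag{1}$$

Let $W\le n$ be a power of two. A *vertical $W$-strip* is a set $[a,a+W)\times[0,n)$ with $a$ a multiple of $W$. Horizontal strips are defined likewise. Every $W$-strip contains exactly $W$ dots. A *$W$-cell* $c=[a,a+W)\times[b,b+W)$ is the intersection of a vertical and a horizontal $W$-strip. We write $c_W(P)$ for the $W$-cell containing a dot $P$.

Call $c$ *active* if $|f(a,b)-k|\le2W$. The unit-step property has two consequences.

1. If $c$ is inactive, then $f-k$ has the same nonzero sign at every dot of $c$ as at $(a,b)$.
2. Every cell containing an active cell is active. Indeed, at the lower left corner of the parent of an active $W$-cell, $|f-k|\le4W$.

Let $\Gamma$ be the least power of two with $\Gamma\ge\ell^3$, and set

$$K=2^{\lceil\sqrt{\ell\log\ell}\,\rceil},\qquad s=K^3\,\Gamma^{\,2\lceil\ell/\log K\rceil+1}.$$

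Let $B$ be the least power of two with $B\ge s\ell^2$. Then $\log B=\Theta(\sqrt{\ell\log\ell})$, so $2^\lambda\le B\le n$ for large $n$. Call a $W$-cell *light* if it has at most $W/s$ dots.

### 3.2. The Subdivision Procedure

We subdivide the square as a quadtree, stopping at cells that are inactive, light, or of side $B$. An inactive cell is settled by its corner. Cells that are not light are few, so subdividing them is cheap. Cells of side $B$ are handled by Lemma 2.2. The remaining cells are both active and light. We treat these by mergesort, and prove in Subsection 3.3 that they hold few dots.

Call the $B$-strips *bands*. In $O(n)$ time we list the dots of each vertical band by height and those of each horizontal band from left to right. We record the rank of each dot in its two lists, counting from 0. We then call the procedure below on the whole square, for which $D(0,0)=0$.

```
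procedure Visit(c);   (* c = [a,a+W) × [b,b+W), and D(a,b) is known *)
begin
    Locate b, b+W/2, b+W in the list of each vertical band meeting c;
    Locate a in the list of each horizontal band meeting c;
    if c is inactive then
        Classify all dots of c by the sign of f(a,b) − k
    else if W = B or c is light then
        Evaluate f exactly at all dots of c, as described below
    else
        for each of the four children c' of c do Visit(c')
end;
```

The searches are binary searches. They give $\mu(c)$, and they give the dots of $c$ as $W/B$ contiguous sublists. Prefix sums of the ranks found give $D(a+tB,b)$ and $D(a,b+tB)$ for $0\le t\le W/B$. If $W>B$, they then also give $D(a+tB,b+W/2)$. In particular, $D$ is known at the lower left corners of the four children.

To evaluate $f$ at a dot $(i,j)$ of $c$, we use

$$D(i,j)=D(i,b)+D(a,j)-D(a,b)+\mu([a,i)\times[b,j)).\tag{2}$$

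Let $i_0=B\lfloor i/B\rfloor$. Then

$$D(i,b)=D(i_0,b)+\mu([i_0,i)\times[0,b)).$$

The first summand is known. We call the second a *band query*, at position $i$ and height $b$. Symmetrically, $D(a,j)$ needs one query in a horizontal band.

If $W=B$, the last term of (2) is the difference of the band queries at position $i$ and heights $j$ and $b$. Otherwise $c$ is light, and we find that term for all dots of $c$ by ordinary mergesort counting, in $O(\mu(c)\ell)$ time. Band queries are stored with their dots and answered together after the traversal.

**Lemma 3.1:** Let $E$ be the number of dots lying in at least one cell that is both active and light. The procedure solves the threshold problem in $O(n\sqrt{\log\ell}+E\ell)$ time and $O(n)$ space.

**Proof:** The cells at which the recursion stops partition the square. Correctness follows from the first consequence above and from (2).

At most $sn/(2W)$ cells of side $2W$ are not light, so at most $2sn/W$ cells of side $W$ are visited. The searches and prefix sums cost $O(\ell W/B)$ per cell. Over all sides this is $O(sn\ell^2/B)=O(n)$. Listing the dots of the final cells takes $O(n)$ further time, and the mergesorts take $O(E\ell)$.

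Consider the queries in one vertical band; horizontal bands are symmetric. There are at most $2B$ of them. For each query we know the number $r$ of dots of the band below its height, and $r<B$ because the querying dot is not among them. Write the height ranks of the band's dots from left to right, and insert each query's number $r$ just before its dot. The answer to the query is its prefix rank in this sequence minus its prefix rank in the subsequence of queries.

By Lemma 2.2, one band costs $O(B\log B/\lambda)=O(B\sqrt{\log\ell})$. There are $2n/B$ bands. The lists, queries, and working arrays occupy $O(n)$ space. ■

### 3.3. Combinatorial Analysis

We now show that $E=O(n/\ell)$ for every $\pi$ and $k$. The idea is as follows. When a cell is divided into $K\times K$ subcells, its dots could spread over all $K^2$ of them. But two active subcells in one row force $f$ to be nearly equal at two places, and by (1) two such coincidences in the same pair of columns enclose few dots. We deduce that, if the cell holds a small share of its strip, its dots in active subcells typically occupy not many more than $K$ subcells.

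Fix a power of two $W$ with $K\le W\le n$, and put $V=W/K$. Consider one vertical $W$-strip. Divide it into $K$ vertical $V$-strips, called *columns*, numbered from left to right. Let $a_u$ be the left boundary of column $u$. Divide the dots of the strip, in order of height, into $K$ *layers* of $V$ dots each. Let $b_q$ be the height of the lowest dot in layer $q$. Call a triple $(u,u',q)$ *balanced* if

$$|f(a_{u'},b_q)-f(a_u,b_q)|\le6V.$$

**Lemma 3.2:** One can mark at most $16W\log K/\Gamma$ dots of the strip so that there are at most $5\Gamma K^2\log K$ balanced triples $(u,u',q)$ in which column $u$ and layer $q$ share an unmarked dot.

**Proof:** For each power of two $d\le K/2$, put $H_d=\Gamma K/d$. If $H_d\le K$, partition the $K\times K$ array of columns and layers into *tiles* of $d$ consecutive columns and $H_d$ consecutive layers. There are $K/\Gamma$ tiles. In each tile mark the $8V$ leftmost and the $8V$ rightmost dots, or all dots if there are fewer. There are $\log K$ values of $d$, so at most $16W\log K/\Gamma$ dots are marked.

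Fix $u\ne u'$ occurring in some balanced triple, and choose $d$ with $d\le|u-u'|<2d$. Let $q_1$ and $q_2$ be the least and greatest $q$ for which $(u,u',q)$ is balanced. By (1), the half-open rectangle bounded by $a_u,a_{u'},b_{q_1},b_{q_2}$ contains at most $6V$ dots. Let $R$ be the set of dots in the columns from $u$ to $u'$ and the layers from $q_1$ to $q_2$, ends included. It exceeds that rectangle by at most one column and one layer, so $|R|\le8V$.

Suppose that column $u$ and layer $q$ share an unmarked dot $P$, where $q_1+H_d\le q\le q_2-H_d$. Then $H_d<K$, so the tiles for $d$ exist. Since $P$ is unmarked, its tile has at least $8V$ dots to its left and at least $8V$ to its right. Those on the side facing $u'$ are fewer than $d$ columns from $u$ and fewer than $H_d$ layers from $q$. They therefore belong to $R$, as does $P$. This contradicts $|R|\le8V$.

Thus the pair $(u,u')$ contributes at most $2H_d$ triples. For given $u$ and $d$ there are at most $2d$ choices of $u'$, contributing at most $4dH_d=4\Gamma K$ triples. Including the triples with $u=u'$, the total is at most $4\Gamma K^2\log K+K^2$. ■

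**Lemma 3.3:** At most $47n\log K/\Gamma$ dots $P$ satisfy all three conditions

$$\mu(c_W(P))\le V,\qquad c_V(P)\text{ is active},\qquad \mu(c_V(P))<\frac{\mu(c_W(P))}{K\Gamma^2}.$$

**Proof:** Exchanging the axes replaces $\pi$ by $\pi^{-1}$ and transposes $f$, so Lemma 3.2 also holds for horizontal strips. Apply it to all $W$-strips in both directions. At most $32n\log K/\Gamma$ dots receive a mark, and it remains to count the dots that receive none.

In this proof $c$ ranges over the $W$-cells with $\mu(c)\le V$. Such a cell is a $K\times K$ array of $V$-cells. Form a bipartite graph on its columns and rows, joining column $u$ to row $v$ when their $V$-cell is active and contains an unmarked dot. Let $e(c)$ be the number of edges, and define the following sums over the edges:

$$X(c)=\sum_{uv}\frac{\deg v}{\deg u},\qquad Y(c)=\sum_{uv}\frac{\deg u}{\deg v}.$$

Since $z+1/z\ge2$ for $z>0$, we have $e(c)\le(X(c)+Y(c))/2$.

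Fix a vertical $W$-strip. If column $u$ and layer $q$ share an unmarked dot, let $t(u,q)$ be the number of $u'$ for which $(u,u',q)$ is balanced. Otherwise let $t(u,q)=0$. By Lemma 3.2,

$$\sum_{u,q}t(u,q)\le5\Gamma K^2\log K.$$

Take an edge $uv$ of a cell $c$ in this strip. Let $P$ be an unmarked dot in its $V$-cell, let $q$ be the layer of $P$, and let $b$ be the lower boundary of row $v$. For each neighbor $u'$ of $v$, both $V$-cells $uv$ and $u'v$ are active, so

$$|f(a_{u'},b)-f(a_u,b)|\le4V.$$

Both $b$ and $b_q$ are at most the height of $P$. Hence the dots of the strip with heights between $b$ and $b_q$ lie either all in row $v$ or all in layer $q$, and there are at most $V$ of them. By (1), $(u,u',q)$ is balanced. This proves $\deg v\le t(u,q)$.

Say that a layer *meets* $c$ if they share a dot. With an empty maximum taken as 0, we obtain

$$X(c)\le\sum_u\ \max_{v\text{ adjacent to }u}\deg v\ \le\sum_{q\text{ meeting }c}\ \sum_u t(u,q).$$

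The cells $c$ met by a given layer contain at most $3V$ dots in total: the lowest and the highest have at most $V$ each, and the dots of the others all belong to the layer. Summing over the cells of the strip therefore gives

$$\sum_c\mu(c)X(c)\le3V\cdot5\Gamma K^2\log K=15\Gamma KW\log K.$$

Add this over the $n/W$ vertical strips. The same argument with horizontal strips bounds the sum of $\mu(c)Y(c)$. Hence, over the whole square,

$$\sum_c\mu(c)e(c)\le15\Gamma Kn\log K.$$

An unmarked dot satisfying the three conditions lies in a $V$-cell that is an edge of some $c$ and has fewer than $\mu(c)/(K\Gamma^2)$ dots. The number of such dots is at most

$$\sum_c \frac{e(c)\mu(c)}{K\Gamma^2}\le\frac{15n\log K}{\Gamma}.$$

Adding the marked dots proves the lemma. ■

**Lemma 3.4:** For every $\pi$ and $k$, we have $E=O(n/\ell)$.

**Proof:** For a power of two $W\le n$, write $W^+=\min(KW,n)$. Call a dot $P$ *exceptional* if, for some $W$, either it satisfies the three conditions of Lemma 3.3, or

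$$\mu(c_W(P))<\frac{\mu(c_{W^+}(P))}{K^2\Gamma}.\tag{3}$$

A $W^+$-cell contains at most $K^2$ cells of side $W$, so at most $n/\Gamma$ dots satisfy (3) for a given $W$. Since $\log K\le\ell$ and $\Gamma\ge\ell^3$, the number of exceptional dots is at most

$$(\ell+1)(47\log K+1)\,n/\Gamma=O(n/\ell).$$

Let $P$ be a dot that is not exceptional and lies in an active cell of side $W_0$. It suffices to show that this cell is not light. Put $W_{j+1}=W_j^+$ and $\rho_j=\mu(c_{W_j}(P))/W_j$. All the cells $c_{W_j}(P)$ are active, and $\rho_j=1$ once $W_j=n$. Let $J$ be the least index with $\rho_J>1/K$. If $J=0$, then $\rho_0>1/s$ and we are done.

Otherwise, since (3) fails for $W_{J-1}$,

$$\rho_{J-1}\ge\frac{\rho_J}{K^2\Gamma}>\frac1{K^3\Gamma}.$$

For $1\le j\le J-1$ we have $\rho_j\le1/K$. Thus $W_j<n$, so $W_j=KW_{j-1}$ and $\mu(c_{W_j}(P))\le W_{j-1}$. The first two conditions of Lemma 3.3 hold with $W=W_j$, so the third fails. This says that $\rho_{j-1}\ge\rho_j/\Gamma^2$. Finally, $J-1\le\ell/\log K$, and so

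$$\rho_0>\frac1{K^3\,\Gamma^{2(J-1)+1}}\ge\frac1s.\qquad■$$

Lemmas 3.1 and 3.4 together give the result of this section.

**Theorem 3.5:** On the word RAM, the threshold problem for any permutation of $n$ elements and any $k$ can be solved deterministically in $O(n\sqrt{\log\log n})$ time and $O(n)$ space.

## 4. A Randomized Search

Put $m=\lceil n^{1/20}\rceil$. We first show how to evaluate $m$ of the values $\theta_i$ in linear total time, and then use this to contract the candidate set.

### 4.1. Evaluating a Sample

We need to locate all the data points among a small number of lines. Gaining many bits of precision per round is a theme of word RAM point location (see Chan and Pătraşcu 2010b). For short coordinates, a constant number of sorts is enough.

**Lemma 4.1:** Suppose we are given at most $m^3$ nonvertical lines, each through two data points, and between 1 and $m$ vertical lines through data points. In $O(n)$ time and space, the data can be partitioned into $O(m^{10}\log n)$ classes such that, for each given line, every class lies entirely on the line or strictly on one side of it.

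**Proof:** Remove duplicate lines. Call an abscissa *critical* if it belongs to a given vertical line or to a crossing of two given lines. There are $O(m^6)$ critical abscissae. Let $\delta(x)$ be the distance from $x$ to the nearest one.

Scan the data from left to right to form *batches*. A batch starts at the least remaining abscissa $x_0$ and takes all points with

$$x_0\le x\le x_0+\delta(x_0)/(m+1).$$

At most one batch starts at each critical abscissa $\xi$. Among the starts that lie on one side of $\xi$ and have $\xi$ as their nearest critical abscissa, successive distances to $\xi$ differ by a factor of at least $1+1/(m+1)$. These distances are short, so they lie between $n^{-O(1)}$ and $n^{O(1)}$. Hence there are $O(m^7\log n)$ batches.

Each batch already has the required property for the vertical lines. If there are no other lines, we are done. Regard the other lines as affine functions. The difference $g$ of two of them is either constant or zero at a critical abscissa. Throughout a batch, therefore,

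$$|g(x)-g(x_0)|\le|g(x_0)|/(m+1).\tag{4}$$

Give each point $p=(x,y)$ a reference line $h$, initially arbitrary, and let $r=y-h(x)$ be its residual. In one round, slide each unclassified point parallel to its reference line to the start of its batch, obtaining $p'=(x_0,h(x_0)+r)$. Locate all the points $p'$ among the lines by sorting their heights together with the heights of the lines at $x_0$, using the batch as the primary key. There are at most $n+O(m^{10}\log n)=O(n)$ keys, all short.

Next test whether $p$ has the same position as $p'$ relative to every line. If $\delta(x_0)=0$, then $p=p'$. Otherwise the lines have one strict vertical order throughout the batch. It then suffices to test the line through $p'$, if there is one, or else the lines immediately above and below $p'$. A point that passes is assigned to the class determined by its batch and position. There are at most $2m^3+1$ positions per batch.

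Suppose that the test fails at a line $h'$, and put $g=h-h'$. The residuals of $p$ and $p'$ with respect to $h'$ are $r+g(x)$ and $r+g(x_0)$. Their signs in $\{-,0,+\}$ differ, so $-r$ lies in the closed interval between $g(x)$ and $g(x_0)$. By (4), $|r|\ge m|g(x_0)|/(m+1)$, and

$$|r+g(x)|\le|g(x)-g(x_0)|\le|r|/m.$$

Make $h'$ the new reference line. Each failure thus divides the absolute residual by at least $m$. Failure is impossible when $r=0$, since these inequalities would give $g(x)=g(x_0)=0$.

A nonzero residual is short, so its absolute value lies between $n^{-O(1)}$ and $n^{O(1)}$. All points are therefore classified within $O(1)$ rounds, each taking $O(n)$ time. ■

**Lemma 4.2:** The values $\theta_i$ for any set of at most $m$ indices can be computed exactly in $O(n)$ space. The time is always $O(mn)$, and it is $O(n)$ with probability at least $1-2me^{-m}$.

**Proof:** For each given $i$, draw $m^2$ indices $j\ne i$ independently and uniformly. The slopes $\sigma_{ij}$ drawn, together with $+\infty$, are the *separators* of $i$. Apply Lemma 4.1 to the nonvertical lines $p_ip_j$ drawn and to the vertical lines through the given points $p_i$.

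Fix $i$, and leave $p_i$ out of its class. The comparison of a slope $\sigma_{ij}$ with a separator depends only on the position of $p_j$ relative to that separator's line and to the vertical line through $p_i$. It is therefore the same throughout a class. Using one representative per class, we count the slopes equal to each separator and those in each open gap determined by the separators. For all $i$ together this takes $O(m^{11}\log^2n)=O(n)$ time.

If rank $k$ falls on a separator, that separator is $\theta_i$. Otherwise we list the points of the classes in the gap containing rank $k$, and finish by linear-time selection. We treat one $i$ at a time, so the space is $O(n)$.

Order the indices $j\ne i$ by slope, breaking ties by index. The gap just listed is a run of consecutive ranks that contains $k$ and no drawn index. If it has at least $2\lceil n/m\rceil$ elements, it contains a run of $\lceil n/m\rceil$ ranks starting or ending at $k$. Each of these two runs is missed by all draws with probability at most $(1-1/m)^{m^2}\le e^{-m}$. Hence, with the stated probability, all the listed gaps have total size $O(n)$. ■

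### 4.2. Contracting the Candidate Set

The invariant of the search is that the answer is the $\kappa$-th smallest value $\theta_i$ with $i\in C$. Initially $C$ contains all indices. Put $\Delta=m^{2/3}$.

```
function Select_Slope(C, κ);
begin
    while |C| > m do begin
        Draw m indices from C, independently and uniformly;
        Evaluate and sort their values z[1] ≤ ... ≤ z[m];   (* Lemma 4.2 *)
        lo := max(1, ⌊κm/|C| − Δ⌋);
        hi := min(m, ⌈κm/|C| + Δ⌉);
        Compare every θ_i with z[lo] and z[hi];   (* Lemma 2.1, Theorem 3.5 *)
        Split C into at most five ordered parts: values below z[lo],
            equal to z[lo], strictly between, equal to z[hi], above z[hi];
        Let C' be the part containing rank κ;
        if C' is one of the "equal" parts then return its common value;
        κ := κ − (total size of the parts before C');
        C := C'
    end;
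    Evaluate θ_i for all i in C, and return the κ-th smallest
end;
```

Each stage preserves the invariant and removes at least one candidate. The function therefore always returns the correct value, in polynomial time.

### 4.3. Probabilistic Analysis

**Lemma 4.3:** With probability at least $1-2n\exp(-m^{1/3}/2)$, a stage that starts with $N>m$ candidates either returns the answer or leaves $O(N/m^{1/3})$ candidates.

**Proof:** Order $C$ by value, breaking ties by index. By the inequality of Hoeffding (1963), a binomial variable with $m$ trials deviates from its mean by at least $\Delta/2$ with probability at most $2\exp(-\Delta^2/(2m))$. So, with the stated probability, for every $j$ the number of draws among the first $j$ candidates differs from $jm/N$ by less than $\Delta/2$. Assume that this holds.

Let the $t$-th smallest draw have rank $R_t$ in $C$. Applying the estimate with $j=R_t$ and $j=R_t-1$ gives

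$$|R_t-tN/m|<\Delta N/(2m).\tag{5}$$

Since $hi-lo\le2\Delta+2$, the middle part has $O(\Delta N/m)$ elements.

If the lowest part contains rank $\kappa$, then $R_{lo}>\kappa$. By (5), $lo>\kappa m/N-\Delta$, which forces $lo=1$. The lowest part then has fewer than $R_1=O(\Delta N/m)$ elements. Similarly, if the highest part contains rank $\kappa$, then $hi=m$, and that part has at most $N-R_m=O(\Delta N/m)$ elements. Since $\Delta/m=m^{-1/3}$, the lemma follows. ■

A stage as in Lemma 4.3 shrinks $C$ by a factor of $\Omega(n^{1/60})$, so a constant number of such stages ends the loop. When the evaluation of Lemma 4.2 takes linear time, a stage costs $O(n\sqrt{\log\log n})$. A union bound over these stages and the final evaluation gives failure probability $\exp(-n^{\Omega(1)})$. The worst-case time is polynomial, so the time bound also holds in expectation. We have proved our main result.

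**Theorem 4.4:** Let $n$ distinct points have integer or rational coordinates of $O(\log n)$ bits. A randomized word RAM algorithm computes their RM line estimator exactly, using $O(n)$ space. Its running time is $O(n\sqrt{\log\log n})$, both in expectation and with probability $1-\exp(-n^{\Omega(1)})$. The same holds for arbitrary inner and outer ranks $k$ and $\kappa$.

## 5. Precision and Implementation Issues

### 5.1. Longer Coordinates

Now let the coordinates be integers of $w$ bits, where $w\ge\log n$ is the word length. Words of $O(w)$ bits can be simulated with constant overhead. We use two published results, both deterministic.

- Han (2004): $N$ one-word integers can be sorted in $O(N\log\log N)$ time.
- Chan and Pătraşcu (2010b): suppose we are given $M$ disjoint segments crossing a vertical slab, in vertical order, and $N$ points in the slab, all with one-word integer coordinates. The segment immediately below each point can be found in total time $N\,2^{O(\sqrt{\log\log M})}+O(M)$.

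**Theorem 5.1:** For $n$ distinct points with one-word integer coordinates, the RM line estimator can be computed exactly on the word RAM in time $n\,2^{O(\sqrt{\log\log n})}$, both in expectation and with probability $1-\exp(-n^{\Omega(1)})$.

**Proof:** Shortness was used only for sorting and in Lemma 4.1. The scaling in Section 2 and Han's algorithm handle the sorting.

To replace Lemma 4.1, split the data into $O(m^6)$ groups, one for each critical abscissa and one for each open interval they determine. A group whose points have a single abscissa is located among the lines by sorting.

For any other group, take the slab between its least and greatest abscissae. No two lines meet in this closed slab. Let $U=2^{w+1}$. At an integer abscissa, the height of each line has denominator at most $U$. After multiplying all heights by $8U^2$, distinct lines are vertically at least 8 apart throughout the slab. Each data point is either on a given line or vertically at least 8 away from it.

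Replace each scaled line $h$ by two segments, whose heights at the ends of the slab are $\lfloor h\rfloor-1$ and $\lceil h\rceil+1$, respectively. They run on opposite sides of $h$, at vertical distance between 1 and 2. All these segments are disjoint and have $O(w)$-bit integer endpoints. A data point lies between the two segments of $h$ exactly when it lies on $h$.

Locating the points among the segments thus gives $O(m^9)$ classes with the property required in Lemma 4.1. The total time is $n\,2^{O(\sqrt{\log\log n})}+O(m^9\log n)$. The rest of Section 4 applies with this cost added to each evaluation. ■

### 5.2. Size of the Parameters

We have not implemented the algorithms or optimized their constants. With the parameters of Section 3, the condition $B\le n$ holds only for extremely large $n$. The improvement is asymptotic, and we do not claim that it outperforms the mergesort-based algorithms on inputs of practical size.

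## 6. Discussion

For short coordinates, every step of our algorithm takes linear time with high probability, except for the band queries. These are counting problems on sequences of length $2^{O(\sqrt{\log n\log\log n})}$. The reduction to such short sequences uses the fact that all points share the inner rank $k$. We make no claim for unrelated ranks $k_i$.

The result carries over to regression with a fixed number $d\ge3$ of parameters. There each coordinate of Siegel's estimator is a $d$-fold nested median, over distinct indices, of that coordinate of the exact fit to $d$ observations. Suppose that the data are short and that all $d\times d$ and $(d-1)\times(d-1)$ minors of the design matrix are nonzero. Fixing the outer $d-2$ observations confines the parameters to a plane, which we parametrize by the desired coordinate and one other. By the condition on the minors, the remaining observations are nonvertical, pairwise nonparallel lines in this plane, with short coefficients. The two inner medians give the RM slope of their dual points. Applying Theorem 4.4 to each of these $O(n^{d-2})$ instances takes $O(n^{d-1}\sqrt{\log\log n})$ expected time and $O(n)$ space.

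We leave two questions open. The first is whether the planar estimator can be computed in linear expected time for short coordinates. This would follow if Lemma 3.4 held with $\log s=O(\sqrt{\log n})$. The second is whether the bound of Theorem 4.4 can be achieved deterministically, as that of Theorem 3.5 is.
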